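\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fw}{F_{\mathrm{weighted}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nstar}{n^{\star}}
\newcommand{\Lstar}{L^{\star}_{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Recovery Threshold and the\\
Near-Threshold Value for Weighted Data Selection\\
in Vector-Valued Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

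\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two main theorems of Zhang on weighted data
selection for minimum-norm least squares with $d$ features and $m$ outputs.
They state that $(m+1)d$ is the least budget that recovers the optimal loss on
every dataset, and that with one example fewer the worst-case loss ratio is
exactly $1+1/(dm^2)$. Our proof covers all $d,m\ge1$ and uses only linear
dependence and the Cauchy--Schwarz inequality. The main new observation is that
preserving a single entry of a partial gradient can protect two feature
directions during Carath\'eodory elimination. This removes the
determinant--facet rigidity theorem and all positive circuits from the
argument. A leave-one-out estimate then gives the constant as $d/(md)^2$, and
one simplex instance gives both lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

How many reweighted examples does least squares need in order to reproduce its
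fit to a whole dataset? \citet[Question~4]{HMSYnote} asked this for regression
with several outputs, all trained on the same weighted examples.

Let $D=((x_i,y_i))_{i=1}^N$ be a dataset in $\R^d\times\R^m$. For $c\in\R^N$
and $W\in\R^{m\times d}$ put
\[
  F_c(W)=\sum_ic_i\norm{Wx_i-y_i}^2,\qquad
  L_D=\tfrac1NF_{\ones},\qquad \Lstar=\min_WL_D(W),
\]
where $\ones$ is the all-ones vector. A \emph{selection} is a nonzero $c\ge0$,
and its \emph{size} is $|\supp c|$. The learner outputs $A(F_c)$, the minimizer
of $F_c$ with least Frobenius norm. Rescaling $c$ does not affect this output,
so we do not normalize weights. Let $R_D(n)$ be the infimum of
$L_D(A(F_c))/\Lstar$ over selections of size at most $n$, with $0/0=1$ and
$a/0=\infty$ for $a>0$. The question concerns
\[
  \Fw(d,m,n)=\sup_DR_D(n),\qquad \nstar(d,m)=\min\{n:\Fw(d,m,n)=1\}.
\]
\citet{ZhangVector} determined the threshold $\nstar$ and the value of $\Fw$
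just below it.

\paragraph{Contributions.} We reprove both results for all $d,m\ge1$, with no
assumption on the data.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Exact threshold} (Theorem~\ref{thm:threshold}):
  $\nstar(d,m)=(m+1)d$. The lower bound comes down to one inner product and
  already has the sharp constant. The upper bound is Zhang's basis-pinning
  argument, which takes only a few lines and which we keep.
\item \textbf{Near-threshold value} (Theorem~\ref{thm:near}):
  $\Fw(d,m,(m+1)d-1)=1+1/(dm^2)$. This is the harder result, and most of the
  simplification is here.
\end{itemize}
Table~\ref{tab:compare} compares the two proofs step by step.

\begin{table}[ht]
\caption{Ingredients of the two proofs. Numbers in the middle column refer to
\citet{ZhangVector}.}\label{tab:compare}
\begin{center}\small
\begin{tabular}{p{0.17\textwidth}p{0.45\textwidth}p{0.28\textwidth}}
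\textbf{step}&\textbf{original proof}&\textbf{this paper}\\ \hline\\[-7pt]
exact recovery & pin a basis (Theorem~3.1) & the same\\[3pt]
lower bounds & two instances and their facet distances (Theorems~3.3, 5.2)
  & one instance\\[3pt]
reduction to $d$ feature lines & factor a determinant along the facets of a
  polytope, show that it is a simplex, and classify its extreme rays
  (Theorem~4.1); pass to the whole dataset by three circuit arguments
  (Theorem~4.2) & one elimination and a dimension count\\[3pt]
the constant & circuit decomposition and a mean lemma (Lemma~5.1); rescale each
  line, choose the lightest, and reassemble & one elimination and one deletion
\end{tabular}
\end{center}
\end{table}

\paragraph{Techniques.} Stationarity at the full-data optimum is a system of
$md$ linear equations in the weights. By Carath\'eodory elimination, $md+k$
points suffice to keep these equations and any $k$ further linear functionals.
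We make three choices of functionals. First, the $d$ weights of a feature basis
give exact recovery. Second, two of those weights can be traded for one entry
of a partial gradient, provided that entry is nonzero. This saves a point. If
no point can be saved, all such entries vanish, and a dimension count puts the
features on $d$ lines. Third, on $d$ lines the entire Gram matrix costs only
$d$ functionals. We preserve it and delete the least influential point.

\subsection{Related work}

\emph{Prior work.} The scalar threshold $2d$ is due to \citet{HMSYlong}. The
scalar value at $2d-1$ is proved by \citet{ZhangScalar}, who also reports an
independent proof, and again by \citet{LiuWang}. These two papers use the
structure of maximal positive bases. The closest work is \citet{ZhangVector},
which contains the only earlier proofs we know for general $m$. From it we take
the notion of a certificate, basis pinning, the plan of reducing to $d$ lines,
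and the idea of placing a regular simplex over each axis. We put a vertex of
that simplex at the origin, as \citet{LiuWang} do for $m=1$.

\emph{Origin of the tools.} Lemma~\ref{lem:elim} is the usual passage to a
basic solution of a linear program. \citet{MJF19} use Carath\'eodory's theorem
to preserve covariance matrices. The deletion formula in Lemma~\ref{lem:delete}
is the one behind Cook's distance \citep{Cook}. For $d=m=2$,
\citet[Propositions~6.6 and~6.7]{ZhangVector} already uses energy-decreasing
elimination, and deletion with Cauchy--Schwarz, to study budgets three and
four; see also \citet{Volkov}. We observe that these two devices also yield
the near-threshold constant in every dimension. To our knowledge the argument
for Lemma~\ref{lem:split} is new.

\paragraph{Organization.} The statements and the idea of each proof are in
Sections~\ref{sec:prelim}--\ref{sec:near}. The complete proofs are in
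Appendices~\ref{app:prelim}--\ref{app:near} and rely on none of the cited
results.

\section{Certificates and elimination}\label{sec:prelim}

Fix $D$, and let $T$ be the span of its features and $r=\dim T$. Put
$W^\circ=A(F_{\ones})$, $\rho_i=W^\circ x_i-y_i$ and $M_i=\rho_ix_i^\top$. We
call $M_i$ the \emph{dyad} of point $i$. Define three linear functions of
$c\in\R^N$:
\[
  E(c)=\sum_ic_i\norm{\rho_i}^2,\qquad M(c)=\sum_ic_iM_i,\qquad
  G(c)=\sum_ic_ix_ix_i^\top .
\]
Expanding the squares gives
\begin{equation}\label{eq:expand}
  F_c(W^\circ+H)=E(c)+2\langle H,M(c)\rangle_F+\tr\bigl(HG(c)H^\top\bigr).
\end{equation}
As $W^\circ$ minimizes $F_{\ones}$, we have $M(\ones)=0$ and
$E(\ones)=N\Lstar$.

A \emph{relation} is a vector $c\in\R^N$, of any signs, with $M(c)=0$. A
\emph{certificate} is a selection that is a relation and whose selected
features span $T$. For example, $\ones$ is a certificate. Let $\tau(D)$ be the
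least size of a certificate.

\begin{lemma}[Recovery]\label{lem:cert}
Every certificate $c$ satisfies $A(F_c)=W^\circ$.
\end{lemma}

Write $q(c)=\dim\spn\{M_i:c_i\ne0\}$. The rows of every dyad lie in $T$, so
$q(c)\le mr\le md$.

\begin{lemma}[Elimination]\label{lem:elim}
Let $c\ge0$ be a relation and let $f_1,\dots,f_k$ be linear functionals on
$\R^N$. There is a relation $c'\ge0$ with
\[
  f_j(c')=f_j(c)\ \text{ for all }j,\qquad E(c')\le E(c),\qquad
  |\supp c'|\le q(c)+k .
\]
\end{lemma}

We say that $c'$ is obtained by \emph{eliminating from $c$ while preserving}
$f_1,\dots,f_k$. Both lemmas are standard and are proved in
Appendix~\ref{app:prelim}.

\section{The threshold \texorpdfstring{$(m+1)d$}{(m+1)d}}\label{sec:threshold}

\paragraph{Upper bound: preserving a basis.} The first use of elimination
keeps the weights of $r$ independent features.

\begin{proposition}[Pinned basis]\label{prop:upper}
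If $r\ge1$, then $\tau(D)\le q(c)+r$ for every certificate $c$. In all cases,
$\tau(D)\le\max\{1,(m+1)r\}\le(m+1)d$.
\end{proposition}

\paragraph{Lower bound: a simplex with a vertex at the origin.} Let
$v_0,\dots,v_m\in\R^m$ be unit vectors forming a regular simplex. Thus
$\sum_jv_j=0$ and $\langle v_i,v_j\rangle=-1/m$ for $i\ne j$.

\begin{definition}[Simplex instance]
The dataset $D^\triangle$ has the $(m+1)d$ points $(e_k,\,v_j-v_0)$, where
$1\le k\le d$ and $0\le j\le m$.
\end{definition}

\begin{proposition}[Cost of a missing point]\label{prop:lower}
$R_{D^\triangle}\bigl((m+1)d-1\bigr)\ge1+1/(dm^2)$.
\end{proposition}

\begin{proof}[Proof sketch]
On an axis with a missing point, the learned column lies on a facet of the
label simplex. This is true even for an unused axis, because $0$ is a vertex.
The optimal column is the center, at distance $1/m$ from each facet.
Appendix~\ref{app:threshold} proves both propositions.
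\end{proof}

\begin{theorem}[Threshold]\label{thm:threshold}
For all $d,m\ge1$, we have $\Fw(d,m,n)=1$ if and only if $n\ge(m+1)d$. In
particular, $\nstar(d,m)=(m+1)d$.
\end{theorem}

\begin{proof}
The ratio $R_D(n)$ is at least $1$ and is nonincreasing in $n$. For
$n\ge(m+1)d$ apply Proposition~\ref{prop:upper} and Lemma~\ref{lem:cert}. For
smaller $n$ apply Proposition~\ref{prop:lower}.
\end{proof}

\section{Rigidity from one linear functional}\label{sec:rigidity}

At budget $(m+1)d-1$, only datasets with $\tau(D)=(m+1)d$ can have ratio above
$1$. By Proposition~\ref{prop:upper} they have $r=d$. A \emph{feature line} is
a subspace $\R x_i$ with $x_i\ne0$.

\begin{lemma}[Splitting]\label{lem:split}
If $\tau(D)=(m+1)d$, then $\sum_{i:\,x_i\in U}c_iM_i=0$ for every relation $c$
and every feature line $U$.
\end{lemma}

\begin{proof}[Proof sketch]
Sum a positive relation over a hyperplane spanned by features. If an entry of
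this partial sum is nonzero, preserving it retains a point in the hyperplane.
It also retains a point outside, since the total sum is zero. Then $d-2$ pinned
points complete a basis, and $md+d-1$ points suffice, which is impossible. So
relations restrict to hyperplanes, and by repetition to lines. See
Appendix~\ref{app:split}.
\end{proof}

\begin{theorem}[Feature lines]\label{thm:lines}
If $\tau(D)=(m+1)d$, then $D$ has exactly $d$ feature lines.
\end{theorem}

\begin{proof}[Proof sketch]
By splitting, the dyad spans of the lines form a direct sum in
$\R^{m\times d}$. Proposition~\ref{prop:upper} forces each to have dimension
$m$. See Appendix~\ref{app:split}.
\end{proof}

\section{The value \texorpdfstring{$1+1/(dm^2)$}{1+1/(dm2)} below the threshold}
\label{sec:near}

It remains to bound the cost of dropping one point from a certificate.

\begin{lemma}[Deletion]\label{lem:delete}
Let $c$ be a certificate of size $s>d$ with $G(c)=G(\ones)\succ0$. Setting a
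suitable weight to zero gives a selection $c'$ of size $s-1$ with
\[
  L_D\bigl(A(F_{c'})\bigr)\le\Lstar+\frac{d}{(s-d)^2}\cdot\frac{E(c)}N .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Deleting a point of leverage $h_i$ raises the total loss by
$c_i\norm{\rho_i}^2h_i/(1-h_i)^2$. The leverages sum to $d$, and
Cauchy--Schwarz bounds the least of these costs. See
Appendix~\ref{app:delete}.
\end{proof}

\begin{theorem}[Near-threshold value]\label{thm:near}
For all $d,m\ge1$,
\[
  \Fw\bigl(d,m,(m+1)d-1\bigr)=1+\frac1{dm^2}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lower} is the lower bound. For the upper bound, fix $D$.
If $\tau(D)<(m+1)d$, the ratio is $1$ by Lemma~\ref{lem:cert}. Otherwise
$\tau(D)=(m+1)d$ and $G(\ones)\succ0$. By Theorem~\ref{thm:lines} the matrices
$x_ix_i^\top$ span a space of dimension at most $d$, so $d$ linear functionals
of $c$ determine $G(c)$. Eliminate from $\ones$ while preserving them. We get
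a relation $c\ge0$ of size at most $md+d$ with $G(c)=G(\ones)$ and
$E(c)\le N\Lstar$. Since $G(c)\succ0$, it is a certificate, so its size is
exactly $md+d$. Lemma~\ref{lem:delete} now gives a selection of size
$(m+1)d-1$ with loss at most $\bigl(1+d/(md)^2\bigr)\Lstar$.
\end{proof}

\section{Discussion and open problems}

The original proof first describes a smallest certificate and then transfers
the description to the dataset. Lemma~\ref{lem:split} applies to all relations
of the dataset at once, so nothing has to be transferred. The description of
smallest certificates becomes a consequence.

\begin{remark}[Blocks of a smallest certificate]
Let $c$ be a certificate of size $\tau(D)=(m+1)d$.
Proposition~\ref{prop:upper} gives $q(c)=md$. So on each of the $d$ lines the
selected dyads span $m$ dimensions, and by Lemma~\ref{lem:split} they satisfy
a positive relation. Each line therefore carries at least $m+1$ selected
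points, and hence exactly $m+1$. These are the blocks of
\citet[Theorem~4.1]{ZhangVector}.
\end{remark}

\paragraph{Open problems.}
(1)~\emph{Larger deficits.} For $m=1$, \citet{LiuWang} show that the ratio at
budget $2d-t$ is $1+t/d$ when $1\le t\le d/2$. Can preserving several partial
gradients give an analogue for $m\ge2$?
(2)~\emph{The case $d=m=2$.} Our argument does not address Zhang's conjectured
values $13/8$ and $5/4$ at budgets three and four. \citet{Volkov} proves
$\Fw(2,2,3)<11/6$.

\subsection{Conclusion}

Both upper bounds come from choosing what to preserve, besides stationarity,
in one elimination lemma. The threshold counts $md$ equations and $d$ pinned
weights. The excess $1/(dm^2)$ is the deletion bound $d/(s-d)^2$ at
$s=(m+1)d$.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For a certificate $c$, \eqref{eq:expand} reads
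$F_c(W^\circ+H)=E(c)+\sum_ic_i\norm{Hx_i}^2$. This is least exactly when $H$
vanishes on $T$. So all certificates, including $\ones$, have the same set of
minimizers, and hence the same minimizer of least norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Consider the relations $c'\ge0$ supported in $\supp c$ that have
$f_j(c')=f_j(c)$ for all $j$ and $E(c')\le E(c)$. Choose one whose support $S$
is smallest, and suppose $|S|>q(c)+k$. The map
$v\mapsto(M(v),f_1(v),\dots,f_k(v))$ on $\R^S$ has rank at most $q(c)+k$, so it
sends some $v\ne0$ to zero. We may choose the sign of $v$ so that $E(v)\ge0$
and $v$ has a positive entry: if $E(v)>0$ such an entry must exist, and if
$E(v)=0$ both signs are allowed. With $t=\min\{c'_i/v_i:v_i>0\}$, the vector
$c'-tv$ meets all the conditions and has smaller support, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}\label{app:threshold}

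\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $r=0$, any single point is a certificate. Otherwise choose $r$ indices in
$\supp c$ whose features form a basis of $T$, and eliminate from $c$ while
preserving their weights. The result is a certificate of size at most
$q(c)+r$. Taking $c=\ones$ gives $\tau(D)\le mr+r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $w_k=We_k+v_0$. The loss at $(e_k,v_j-v_0)$ is $\norm{w_k-v_j}^2$, so
\[
  L_{D^\triangle}(W)=1+\frac1d\sum_{k=1}^d\norm{w_k}^2,
  \qquad L^\star_{D^\triangle}=1 .
\]
Let $W=A(F_c)$, where $c$ omits a point with feature $e_k$. Both $F_c$ and the
squared Frobenius norm are sums over columns. If some point with feature $e_k$
is selected, then $w_k$ is the weighted mean of the corresponding $v_j$. If
none is, then $We_k=0$ and $w_k=v_0$. Either way, $w_k$ is a convex combination
of the vertices that omits some $v_j$. Hence $\langle w_k,v_j\rangle=-1/m$,
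and $\norm{w_k}^2\ge1/m^2$.
\end{proof}

\section{Proofs for Sections~\ref{sec:rigidity} and~\ref{sec:near}}
\label{app:near}

\subsection{Splitting and counting lines}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Since $r=d$, we can number the points so that $x_1,\dots,x_d$ is a basis with
$x_1\in U$. Express all features in this basis, so that $x_b=e_b$ for
$b\le d$. This multiplies all dyads on the right by one invertible matrix, so
it changes neither the relations nor the certificates. Write $x_{ik}$ for the
$k$-th coordinate of $x_i$. Let $\pi_kc$ be obtained from $c$ by setting $c_i$
to zero whenever $x_{ik}\ne0$.

We claim that $\pi_k$ maps relations to relations. Any relation equals
$(c+t\ones)-t\ones$ with $t$ large, so it suffices to treat relations $c$ with
all entries positive. Suppose that some entry $(a,l)$ of $M(\pi_kc)$ is
nonzero, and view this entry as a linear functional:
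\[
  f(c)=\sum_{i:\,x_{ik}=0}c_i\,\rho_{ia}\,x_{il}\ne0 .
\]
Clearly $l\ne k$. Eliminate from $c$ while preserving $f$ and the $d-2$ weights
$c_b$ with $b\le d$, $b\ne k,l$. This gives a relation $c'\ge0$ of size at most
$md+d-1$. Its selected features include
\begin{itemize}\setlength{\itemsep}{0pt}
\item the vectors $e_b$ with $b\ne k,l$, whose weights were preserved;
\item some $x_i$ with $x_{ik}=0$ and $x_{il}\ne0$, because $f(c')\ne0$;
\item some $x_j$ with $x_{jk}\ne0$, because $M(\pi_kc')\ne0=M(c')$.
\end{itemize}
These vectors span $\R^d$. Thus $c'$ is a certificate of size less than
$\tau(D)$, and this contradiction proves the claim.

For any relation $c$, the vector $\pi_2\cdots\pi_dc$ is therefore a relation.
It is the restriction of $c$ to the points with $x_i\in U$. (For $d=1$ it is
$c$ itself.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
For a feature line $U$ put $V_U=\spn\{M_i:x_i\in U\}$, so that
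$\dim V_U\le m$. Take any $d$ independent feature lines, and let $c$ be the
indicator vector of the points on them. Lemma~\ref{lem:split}, applied to the
relation $\ones$, shows that $c$ is a certificate. By
Proposition~\ref{prop:upper}, $q(c)\ge\tau(D)-d=md$, so each of these lines has
$\dim V_U=m$. Since $r=d$, every feature line belongs to such a family.
Finally, Lemma~\ref{lem:split} for arbitrary relations says that the sum of all
the $V_U$ is direct. It lies in $\R^{m\times d}$, so there are at most $d$
feature lines, and hence exactly $d$.
\end{proof}

\subsection{Deleting one point}\label{app:delete}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Write $G=G(c)=G(\ones)$. For $i\in\supp c$ put $h_i=c_ix_i^\top G^{-1}x_i$ and
$\varepsilon_i=c_i\norm{\rho_i}^2$. Then $\sum_i\varepsilon_i=E(c)$ and
$\sum_ih_i=\tr(G^{-1}G)=d$. As $s>d$, some $h_i$ is less than $1$.

Suppose $h_i<1$, and let $c'$ be $c$ with its $i$-th weight set to zero. Then
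$M(c')=-c_i\rho_ix_i^\top$, and
$G(c')=G-c_ix_ix_i^\top\succeq(1-h_i)G\succ0$ by Cauchy--Schwarz. By
\eqref{eq:expand}, $F_{c'}$ has the unique minimizer $W^\circ+H_i$, where
\[
  H_i\,(G-c_ix_ix_i^\top)=c_i\rho_ix_i^\top,
  \qquad\text{that is,}\qquad
  H_i=\frac{c_i\rho_ix_i^\top G^{-1}}{1-h_i}.
\]
Using \eqref{eq:expand} with the weights $\ones$, its total excess loss is
\[
  \Delta_i:=N\bigl(L_D(W^\circ+H_i)-\Lstar\bigr)
  =\tr(H_iGH_i^\top)=\frac{\varepsilon_ih_i}{(1-h_i)^2}.
\]
Let $\Delta=\min\{\Delta_i:h_i<1\}$. Then
$(1-h_i)\sqrt\Delta\le\sqrt{\varepsilon_ih_i}$ for every $i\in\supp c$,
trivially so if $h_i\ge1$. Summing over $i$ and applying Cauchy--Schwarz,
\[
  (s-d)\sqrt\Delta\le\sum_i\sqrt{\varepsilon_ih_i}\le\sqrt{d\,E(c)} .
\]
Delete a point that attains $\Delta$.
\end{proof}

\end{document}
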